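# What a Warm Start Is Worth: Near-Tight Bias Bounds for Mini-Batch Importance Weighting on Fixed Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Accelerated dynamic importance weighting* (ADIW), in its non-parametric form, stores one weight per training example and refines it whenever the example appears in a mini-batch. Since the weights are warm-started and the divergence is a free choice, one may hope that many epochs make up for a small batch. We determine how far this is true for a fixed $d$-dimensional representation, bounded weights, and stable convex updates that store nothing but the weights. We assume densities in $[4/5,6/5]$, a polynomially large training set, and fresh validation batches. If each batch of size $b$ has mean weight within $\epsilon=O(b^{-1/2})$ of one, the least worst-case bias on Lipschitz functions after $S$ epochs is $(b\min\{S,b\})^{-1/d}$, up to logarithms. A warm start can therefore square the effective batch size, and no divergence, number of inner steps, or number of epochs does polynomially better. The normalization causes this floor, which lifts when $\epsilon$ passes the scale $\sqrt{\log b/b}$. Kernel mean matching with a fixed normalized kernel and one small step per batch stays at $\Omega(b^{-1/d})$, whereas one step on a new least-squares objective attains the optimal rate.

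## I. Introduction

*Importance weighting* (IW) corrects a distribution shift by weighting the training examples so that they resemble the test data [1]. *Dynamic IW* (DIW) [2] performs *weight estimation* (WE) inside each mini-batch by solving a *kernel mean matching* (KMM) problem [3]. Fang et al. [4] recently proposed ADIW, which replaces this solve by a few *projected gradient descent* (PGD) steps started from the stored weights. ADIW also lets the user choose the divergence.

Fang et al. prove convergence to a stationary point of the weighted training risk. That guarantee concerns whatever weights were learned, and it leaves two questions about their quality.

**The Value of Memory.** DIW sees $b$ training examples when it assigns a weight. After $S$ epochs, a warm-started weight has met about $bS$ examples, each carrying a weight with its own history. Can it use all of this information?

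**The Value of the Divergence.** The framework admits many WE objectives. How much better than KMM can the best one be?

We answer both questions when the representation is fixed and the per-example weights are the only stored state. The mechanism is as follows. Normalizing a batch erases about a $1/b$ fraction of what each weight has learned, and ADIW writes the normalized weights back. A weight thus remembers about $b$ epochs, each containing $b$ examples.

Under the assumptions of Section II, we prove four results.

- **Lower bound.** With normalization slack $\epsilon=O(b^{-1/2})$, every stable scheme has bias $\Omega((b^2\log b)^{-1/d})$, however long it runs.
- **Upper bound.** One PGD step per batch on an explicit convex quadratic attains this rate, up to logarithms, after $b$ epochs.
- **Separation.** Every memoryless scheme has bias $\tilde\Omega(b^{-1/d})$. So does ADIW with a fixed normalized kernel and one small KMM step.
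- **Threshold.** The exponent $2/d$ persists for $\epsilon=o(\sqrt{\log b/b})$. No polynomial floor remains for $\epsilon=\omega(\sqrt{\log b/b})$.

Section II defines the model, Section III states the general bounds, and Section IV treats specific objectives. Related work and proofs are in the appendices.

## II. Background

### A. Problem Setting

Representations lie in $\mathcal Z=[0,1]^d$ and do not change during training, as with a frozen feature extractor. Their training density $p$ and test density $q$ take values in $[4/5,6/5]$. The training representations $z_1,\dots,z_n$ are i.i.d. from $p$.

The batch size $b$ is even and divides $n$. Each epoch uses a fresh, uniformly random partition of the training set into ordered batches. Each batch is paired with a fresh validation batch of $b$ i.i.d. draws from $q$.

Let $w_{i,S}$ be the weight of example $i$ after $S\ge1$ epochs. We measure the systematic error of the weights by

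$$
\mathrm{Bias}_S=\sup_{p,q}\ \sup_g\ \left|\mathbb E\Big[\frac1n\sum_{i=1}^n w_{i,S}\,g(z_i)\Big]-\int gq\right|,
$$

where $g$ ranges over the 1-Lipschitz functions with $|g|\le1$. One should think of $g(z)$ as a coordinate of the expected loss gradient given $z$.

### B. Warm-Started Weight Estimation

Fix a constant $B\ge2$ and a slack $\epsilon\in[0,1]$. The feasible set of a batch is

$$
Q=\{\boldsymbol w\in[0,B]^b:\ |\bar w-1|\le\epsilon\},\qquad \bar w=\frac1b\sum_{i=1}^b w_i .
$$

The bound $B$ is imposed in [2], [3] and assumed in the convergence theorem of [4]. The slack $O(b^{-1/2})$ is the scale suggested by the analysis in [3], since the mean of the true weights fluctuates by that much.

A map $G$ is *firmly nonexpansive* if, for all $x,x'$,

$$
\|Gx-Gx'\|^2+\|(x-Gx)-(x'-Gx')\|^2\le\|x-x'\|^2 .
$$

The following maps have this property [5]:

- a gradient step of size at most $1/L$ on a convex $L$-smooth objective;
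- a proximal step on a proper closed convex objective, including the Euclidean projection $\Pi_Q$;
- a constant map.

**Definition II.1.** A *scheme* starts with all weights equal to one. In every batch it retrieves the stored weights, applies

$$
\Phi=\Pi_Q\circ G_T\circ\cdots\circ\Pi_Q\circ G_1,
$$

and writes the result back. Each $G_t$ is firmly nonexpansive. The number $T\ge1$ and the maps $G_t$ may depend measurably on the epoch, the representations in the batch, and the validation batch. They may also depend on the *tags* of the batch members, which are i.i.d. random marks assigned before training, independently of the data. A scheme is *memoryless* if $\Phi$ ignores the incoming weights.

This is Algorithm 1 of [4] with an arbitrary convex batch objective and stable step sizes. DIW with any divergence is a memoryless scheme. The definition does not cover state shared between batches, such as the persistent critic or the parametric weight models in [4].

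Below, $c$, $C$, and constants in asymptotic notation depend only on $B$ and $d$, unless stated otherwise. A tilde hides logarithmic factors.

## III. Limits of Warm-Started Importance Weighting

### A. A Lower Bound for All Divergences

**Theorem III.1 (Lower bound).** There are $c,C>0$ with the following property. Put $R=\min\{S,\,be^{Cb\epsilon^2}\}$ if $\epsilon\le c$, and $R=S$ otherwise. If $n\ge Cb^2R^3$, then every scheme satisfies

$$
\mathrm{Bias}_S\ \ge\ c\,\big(bR\log(bR)\big)^{-1/d}.
$$

For memoryless schemes, the same statement holds with $R=1$.

The proof is in Appendix B. The quantity $R$ is the number of epochs that the weights can remember. The hard instances all have the same test density, so the bound holds even if $q$ is known exactly. It also holds if validation batches are drawn from a fixed, independent validation set.

### B. A Matching Upper Bound

**Theorem III.2 (Upper bound).** Put $R=\min\{S,\max\{b,\,e^{b\epsilon^2/128}\}\}$. There is a scheme that takes one PGD step per batch on a convex quadratic objective, uses the same rule in every epoch, and for $n\ge(bS)^{11}$ satisfies

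$$
\mathrm{Bias}_S\ \le\ C\left(\frac{\log^{14}(bR)}{bR}\right)^{1/d}.
$$

The scheme is given in Section IV-B and analyzed in Appendix C. Table I collects the consequences.

**Table I.** Worst-case bias as $b\to\infty$, with $n\ge(bS)^{11}$.

| Method | Regime | Bias |
|---|---|---|
| Best memoryless scheme | any $\epsilon,S$ | $\tilde\Theta(b^{-1/d})$ |
| One small KMM step (Theorem IV.1) | any $\epsilon,S$ | $\Omega(b^{-1/d})$ |
| Best scheme | $\epsilon=O(b^{-1/2})$ | $\tilde\Theta((b\min\{S,b\})^{-1/d})$ |
| Best scheme | $\epsilon=o(\sqrt{\log b/b})$, $S\ge b$ | $b^{-2/d+o(1)}$ |
| Best scheme | $\epsilon=\omega(\sqrt{\log b/b})$, $S\le b^{O(1)}$ | $\tilde\Theta((bS)^{-1/d})$ |

### C. Consequence for the Convergence Analysis

The floor limits any attempt to turn stationarity of the weighted risk into stationarity of the test risk $\mathcal R_{\rm te}$.

**Corollary III.3.** In Theorem III.1, suppose that $\epsilon\le c$. Consider labels $y\in\{\pm1\}$, a constant predictor $\theta\in\mathbb R$, and the loss $(\theta-y)^2/2$. For every scheme, there is a covariate shift on $\mathcal Z$ for which the exact minimizer $\hat\theta$ of the weighted empirical risk satisfies

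$$
\mathbb E\,|\mathcal R_{\rm te}'(\hat\theta)|\ \ge\ c\,\big(bR\log(bR)\big)^{-1/d}.
$$

Here the representation retains the full density ratio and the weighted risk is minimized exactly. The bias comes from WE.

## IV. Instantiations

### A. Maximum Mean Discrepancy

Given validation points $z_1^{\rm v},\dots,z_b^{\rm v}$, the KMM objective is

$$
\widehat J_{\rm KM}(\boldsymbol w)=\boldsymbol w^\top\boldsymbol K\boldsymbol w-2\boldsymbol k^\top\boldsymbol w,\qquad
\boldsymbol K_{ij}=k(z_i,z_j),\qquad \boldsymbol k_i=\sum_{j=1}^b k(z_i,z_j^{\rm v}).
$$

**Theorem IV.1 (KMM).** Let $k$ be a continuous positive definite kernel with $k(z,z)=1$, fixed before training. Let $n\ge2b$. Suppose that each batch takes one PGD step on $\widehat J_{\rm KM}$, with a deterministic step size $0\le\eta_s\le1/(1600b)$ in epoch $s$. Then $\mathrm{Bias}_S\ge c\,b^{-1/d}$ for all $S$ and $\epsilon$.

The proof is in Appendix D. The theorem covers Gaussian kernels of every bandwidth, and one step per batch is the setting used in the experiments of [4]. The step size is restricted to a constant fraction of $1/(2b)$, the inverse of the worst-case smoothness constant.

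### B. Squared Distance

We now construct the scheme of Theorem III.2. Take $R$ from that theorem and put $\ell=\log(bR)$. Divide $\mathcal Z$ into $M=N^d$ equal cubes, called *cells*. In each case below, $T=1$ and the step size is one.

*(i) Few epochs: $R<\ell^{12}$.* Take $N=\lceil(b/\ell^2)^{1/d}\rceil$. Let $\hat w_i$ be the number of validation points in the cell of $z_i$, divided by the number of batch members in that cell. Use $\widehat J=\frac12\|\boldsymbol w-\hat{\boldsymbol w}\|^2$. This scheme is memoryless.

In the other two cases, put

$$
W=\lfloor R/\ell^2\rfloor,\qquad N=\lceil(bW/\ell^{10})^{1/d}\rceil,\qquad m=b/2 .
$$

Call the first $m$ members of a batch *learners* and the others *references*. For a learner $i$, define

$$
\hat p_i=\frac Mm\,\#\{\text{references in its cell}\},\qquad
\hat q_i=\frac Mb\,\#\{\text{validation points in its cell}\}.
$$

Call the batch *crowded* if some cell contains more than $\ell^2$ references or more than $\ell^2$ validation points. In a crowded batch, set all $\hat p_i$ and $\hat q_i$ to zero.

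*(ii) Wide slack: $R>b$.* With $\beta_i=\ell^2/W$, use

$$
\widehat J(\boldsymbol w)=\sum_{i\le m}\beta_i\Big(\tfrac12\hat p_iw_i^2-\hat q_iw_i\Big).\tag{1}
$$

This is a per-example, sample-split form of least-squares importance fitting [6].

*(iii) Any slack: $\ell^{12}\le R\le b$.* Here normalization shrinks the weights toward one. We cancel the shrinkage by giving different examples different learning rates and extrapolating across them. Let $r=\lceil\ell\rceil$, and for $j=0,\dots,r$ put

$$
t_j=\cosh\frac1{2r}-\cos\frac{j\pi}{r},\qquad
\omega_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad
\Lambda=\sum_j|\omega_j| .
$$

An example receives tag $j$ with probability $|\omega_j|/\Lambda$. Its rate is then $\beta=3\ell^2/(Wt_j)$ and its multiplier is $a=(-1)^j\Lambda$. With $\vartheta=1-1/m$ and $v_i=w_i-\frac1m\sum_{j\le m}w_j$, use

$$
\widehat J(\boldsymbol w)=\frac b2(\bar w-1)^2+\sum_{i\le m}\beta_i\Big(\tfrac12\hat p_iv_i^2-\vartheta a_i(\hat q_i-\hat p_i)v_i\Big).\tag{2}
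$$

## V. Conclusions

For fixed representations, bounded per-example weights, and tight normalization, stable warm-started WE can improve the worst-case bias from $b^{-1/d}$ to $b^{-2/d}$ and no further, up to logarithms. Going beyond this requires a wider slack or a departure from Definition II.1, such as storing unnormalized weights or shared state.

The results are asymptotic, and we have not optimized the logarithms or the required sample size. The upper bound uses fresh validation data. Smooth density classes and representations that move with the classifier remain open.

## Appendix A. Discussion of Related Approaches

**Mini-Batch Bias.** Divergences evaluated on mini-batches can have biased gradients [7], [8], and averaged mini-batch transport plans differ from the population plan [9]. These works study particular divergences. Theorem III.1 covers all schemes at once, including those that pass information between batches through the weights. We know of no earlier bound of this kind.

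**Per-Example Memory.** Per-example moving averages can remove mini-batch bias in compositional optimization [10]. Objective (1) is in the same spirit. Our lower bound shows what is lost when such stored values are normalized within each batch. Das et al. [11] study how often to update data weights in a bilevel problem, where the error comes instead from too few model updates.

**Techniques.** Lemma B.2 adapts the information bound for random access codes [12], which has close analogues in memory-limited estimation [13]. Objective (2) uses Richardson extrapolation, applied to regularization bias in [14]. Chebyshev nodes were used to keep extrapolation coefficients small in [15]. The last step of Appendix C is a propagation-of-chaos argument [16].

## Appendix B. Proof of Theorem III.1 and Corollary III.3

We first show that the weights forget their past. We then bound what they can learn in the epochs they remember.

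**Lemma B.1 (Forgetting).** For $\delta\in(0,1)$, there are $c_0>0$ and $C_0\ge1$, depending only on $B$ and $\delta$, such that the following holds. Let $\epsilon\le c_0$, $L_0=\lceil C_0be^{C_0b\epsilon^2}\rceil$, and $n\ge b^2L_0$. Run a scheme from two arbitrary vectors in $[0,B]^n$, using the same data, tags, partitions, and validation batches. After $L_0$ epochs,

$$
\mathbb E\,\tfrac1n\|\boldsymbol w-\boldsymbol w'\|_1\le2\delta .
$$

*Proof.*

*a) One batch.* Let $\xi$ be the difference of the incoming weights, $\xi'$ the difference after $G_1$, and $\xi''$ the difference after the first projection. Firm nonexpansiveness gives

$$
\|\xi''\|^2\le\|\xi\|^2-\|\xi-\xi'\|^2-\|\xi'-\xi''\|^2\le\|\xi\|^2-\tfrac12\|\xi-\xi''\|^2 .
$$

We have $|\mathbf 1^\top\xi''|\le2\epsilon b$, and later steps are nonexpansive. By Cauchy–Schwarz, the outgoing difference satisfies

$$
\|\xi^{\rm out}\|^2\le\|\xi\|^2-\frac1{2b}\big(|\mathbf 1^\top\xi|-2\epsilon b\big)_+^2.\tag{3}
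$$

In particular, $D_s=\|\boldsymbol w_s-\boldsymbol w_s'\|^2/n$ is nonincreasing.

*b) Leaving the slack.* Condition on the past, and suppose that $D_s\ge\delta^2$. By symmetry, assume that the $n$ differences have nonnegative mean. Let $U$ be the sum of $t$ independent uniform draws from them. Then

$$
\mathbb EU\ge0,\qquad \|U\|_{L^2}\ge\delta\sqrt t,\qquad
\|U\|_{L^4}\le\mathbb EU+3B\sqrt t\le(1+3B/\delta)\|U\|_{L^2}.
$$

By Hölder's inequality, $\mathbb EU_+\ge\frac12\mathbb E|U|$ is at least a constant times $\|U\|_{L^2}$. The Paley–Zygmund inequality for $U_+$ therefore gives

$$
\mathbb P(U\ge\rho\sqrt t)\ge\rho
$$

for some $\rho=\rho(B,\delta)\in(0,1)$.

Put $c_0=\rho/6$ and $j=1+\lfloor32b\epsilon^2/\rho^2\rfloor\le b$. Split $b$ independent draws into $j$ blocks, each of size at least $b/(2j)$. With probability at least $\rho^j$, their total is at least $\rho\sqrt{bj/2}\ge4\epsilon b$. On this event, the squared positive part in (3) is at least $\rho^2b/8$.

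Sampling without replacement changes the probability by at most $b^2/n\le1/L_0$. This is at most $\rho^j/2$ for large $C_0$.

*c) Telescoping.* Summing (3) over the $n/b$ batches gives

$$
\mathbb E[D_s-D_{s+1}]\ge\frac{\rho^{j+2}}{32b}\,\mathbb P(D_s\ge\delta^2).
$$

Since $D_0\le B^2$ and $D_s$ is nonincreasing,

$$
\mathbb P(D_{L_0}\ge\delta^2)\le\frac{32bB^2}{L_0\,\rho^{j+2}}\le\frac\delta B
$$

for large $C_0$. Hence $\mathbb E\sqrt{D_{L_0}}\le2\delta$, which implies the claim. ∎

**The Hard Instances.** Let $q$ be uniform. Divide $\mathcal Z$ into cubes of side $h=1/N$, with $N$ even, and group them into $P=N^d/2$ pairs. Let $\psi_j$ equal $+1$ and $-1$ on the two cubes of pair $j$, and zero elsewhere. Let $\chi(z)$ be the distance from $z$ to the boundary of its cube. For uniformly random $\sigma\in\{\pm1\}^P$, define

$$
\psi_\sigma=\sum_j\sigma_j\psi_j,\qquad p_\sigma=1+\frac{\psi_\sigma}5,\qquad g_\sigma=-\frac{\chi\psi_\sigma}{2p_\sigma}.
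$$

On each cube, $g_\sigma$ is $\chi$ times a constant of magnitude less than one. It is therefore 1-Lipschitz on $\mathcal Z$, and $|g_\sigma|\le h$. Since $\int\chi=h/(2(d+1))$,

$$
\int g_\sigma q=\frac14\Big(\frac54-\frac56\Big)\int\chi=5\delta h,\qquad \delta:=\frac1{96(d+1)}.\tag{4}
$$

**Lemma B.2 (Information).** There is a constant $C_1$ such that, if $L\ge1$, $n\ge C_1b^2L^3$, and $P\ge C_1bL\log(bL)$, then every scheme satisfies

$$
|\mathbb E[w_{1,L}\,g_\sigma(z_1)]|\le2\delta h .
$$

The expectation includes $\sigma$.

*Proof.*

*a) Removing feedback.* Consider a *dummy run* in which $z_1$ is replaced by a fixed point and everything else is unchanged. In each epoch, batches without example 1 apply the same nonexpansive map in both runs. The remaining batch ends with squared difference at most $bB^2$. Thus the two weight vectors have squared distance at most $LbB^2$ throughout.

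Each partition is independent of the incoming weights. Restricted to the $b-1$ batch-mates of example 1, the incoming difference therefore has expected norm at most $bB\sqrt{L/n}$.

*b) A short transcript.* Let $Y$ contain:

- all partitions, tags, and validation batches;
- the representations of the batch-mates of example 1;
- their incoming weights in the dummy run, rounded down to multiples of $\Delta=\delta/(2L\sqrt b)$.

Given $\sigma$, the transcript $Y$ is independent of $z_1$. Its first part is independent of $\sigma$. Its second part consists of at most $bL$ conditionally independent draws, each carrying at most $\mathrm{KL}(p_\sigma\|q)\le1$ nat. Counting the possible values of the third part gives

$$
I(\sigma;Y)\le bL\big(1+\log(1+B/\Delta)\big)=O(bL\log(bL)).\tag{5}
$$

From $(z_1,Y)$ we can replay the updates of example 1, using the recorded weights for its batch-mates. Call the result $F(z_1,Y)\in[0,B]$. By nonexpansiveness, each epoch increases the error by at most the norm of the batch-mates' errors. For large $C_1$,

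$$
\mathbb E|w_{1,L}-F(z_1,Y)|\le L\big(\sqrt b\,\Delta+bB\sqrt{L/n}\big)\le\delta.\tag{6}
$$

*c) Information about one pair.* Conditional independence gives

$$
\mathbb E[F(z_1,Y)g_\sigma(z_1)]=-\frac12\sum_j\int\chi(z)\psi_j(z)\,\mathbb E[\sigma_jF(z,Y)]\,dz .
$$

By Pinsker's inequality,

$$
|\mathbb E[\sigma_jF(z,Y)]|\le B\,\mathbb E\big|\mathbb E[\sigma_j\mid Y]\big|\le B\sqrt{2I(\sigma_j;Y)} .
$$

The signs are independent, so $\sum_jI(\sigma_j;Y)\le I(\sigma;Y)$. Also $\int\chi|\psi_j|\le h/(2P)$. Cauchy–Schwarz and (5) yield

$$
|\mathbb E[F(z_1,Y)g_\sigma(z_1)]|\le\frac{Bh}4\sqrt{\frac{2I(\sigma;Y)}P}\le\delta h
$$

for large $C_1$. Together with (6) and $|g_\sigma|\le h$, this proves the lemma. ∎

*Proof of Theorem III.1.* Take $\delta$ from (4) and $c\le\min\{c_0,\delta/2\}$. Put $L=\min\{S,L_0\}$ if $\epsilon\le c$, and $L=S$ otherwise. For $C\ge C_0$ we have $L\le2C_0R$. For large $C$, the assumption on $n$ therefore gives $n\ge\max\{b^2L,\,C_1b^2L^3\}$.

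Choose the smallest even $N$ with $P\ge C_1bL\log(bL)$. Then $h=\Omega((bR\log(bR))^{-1/d})$.

Compare the actual run with one whose weights are all reset to one after epoch $S-L$. The last $L$ epochs of the reset run form a scheme, so Lemma B.2 applies to it and, by symmetry, to every example. If $L=S$, the runs coincide. Otherwise, Lemma B.1 bounds their difference. In either case,

$$
\mathbb E\Big[\frac1n\sum_iw_{i,S}\,g_\sigma(z_i)\Big]\le4\delta h.\tag{7}
$$

Some fixed $\sigma$ also satisfies (7), so (4) gives $\mathrm{Bias}_S\ge\delta h$. For a memoryless scheme, resetting before the last epoch changes nothing, and we take $L=1$. ∎

*Proof of Corollary III.3.* Fix this $\sigma$, and let $\mathbb E[y\mid z]=g_\sigma(z)$ in both domains. The weights do not depend on the labels. Hence the conditional mean of $\hat\theta$, given the representations and weights, is

$$
\frac{\sum_iw_{i,S}\,g_\sigma(z_i)}{\sum_iw_{i,S}} .
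$$

This ratio has magnitude at most $h$, and the mean weight is within $\epsilon$ of one. By (7), $\mathbb E\hat\theta\le(4\delta+\epsilon)h$. Finally, $\mathcal R'_{\rm te}(\theta)=\theta-5\delta h$ and $\epsilon\le\delta/2$, so $\mathbb E|\mathcal R'_{\rm te}(\hat\theta)|\ge\delta h/2$. ∎

## Appendix C. Proof of Theorem III.2

We may assume that $b$ is large. For bounded $b$, the quantity $R$ is bounded and the objective $\widehat J=0$ suffices. For large $b$, the three cases of Section IV-B are disjoint.

Call a quantity *negligible* if it is $e^{-\omega(\ell)}$, uniformly in $p$ and $q$. Multiplying by fixed powers of $b$, $M$, or $W$ preserves negligibility.

*a) Case (i).* Every cell has expected count $\Omega(\ell^2)$. By Chernoff's bound, outside an event of negligible probability, all training and validation counts are within 10% of their means. Then $\hat w_i\le\frac32\cdot\frac{1.1}{0.9}<2$ and the $\hat w_i$ have mean one, so $\hat{\boldsymbol w}\in Q$.

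The weighted batch then gives each cell the same mass as the validation batch. The bias is $O(1/N)=O((\ell^2/b)^{1/d})$, which suffices because $R<\ell^{12}$.

*b) The population recursion.* Now consider cases (ii) and (iii). The *type* of an example is its cell together with its tag. The scheme sees only types, so the weights are conditionally independent of the exact representations given the types.

We first study the recursion in which, in each epoch, an example takes a uniformly random slot and meets $b-1$ fresh independent examples. These have the same law of (type, weight) as the example itself. Step h) returns to finite $n$. Write $p_\Gamma$ and $q_\Gamma$ for the averages of $p$ and $q$ over a cell $\Gamma$.

*c) Size of the updates.* We have $M=\Theta(bW/\ell^{10})$ and $M\ge b/2$. Cell counts thus have bounded means, and crowding has negligible probability. Conditionally on the learners, $\hat p_i$ and $\hat q_i$ have means $p_\Gamma$ and $q_\Gamma$ up to negligible errors, and second moments $O(M/b)$.

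Since $1/(8r^2)\le t_j\le3$, all rates satisfy $\ell^2/W\le\beta_i=O(\ell^4/W)$. By the crowding rule, $\beta_i\hat p_i$ and $\beta_i\hat q_i$ are always $O(\ell^{-4})$.

The Hessian $H$ of (1) is diagonal with nonnegative entries $O(\ell^{-4})$. The Hessian of (2) is $\mathbf 1\mathbf 1^\top/b$ plus a positive semidefinite matrix of norm $O(\ell^{-4})$ that annihilates $\mathbf 1$. In both cases $0\preceq H\preceq I$, so the update is a scheme.

Write $u=w-1$, and let $u^+$ be its value after the gradient step, before projection. In case (ii),

$$
u_i^+=u_i-\mathbb 1_{i\le m}\,e_i,\qquad e_i=\beta_i(\hat p_iw_i-\hat q_i).
$$

In case (iii), with $\bar e=\frac1m\sum_{j\le m}e_j$,

$$
u_i^+=u_i-\bar u-\mathbb 1_{i\le m}(e_i-\bar e),\qquad e_i=\beta_i\big(\hat p_iv_i-\vartheta a_i(\hat q_i-\hat p_i)\big),
$$

and $\sum_iu_i^+=0$. If all $|u_i|\le1$, then in both cases

$$
|e_i|=O(\ell^{-4}),\qquad \mathbb E[e_i^2\mid\text{learners}]=O\big(1/(W\ell^2)\big).\tag{8}
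$$

*d) Mean drift.* Suppose that the batch members are i.i.d. and $|u|\le1$. We define a target $u^\circ$ and a rate $\kappa\in[0,1]$, both functions of the type, and write

$$
\mathbb E[u^+\mid\text{type},u]-u^\circ=(1-\kappa)(u-u^\circ)+\mathrm{rem}.\tag{9}
$$

In case (ii), take $u^\circ=q_\Gamma/p_\Gamma-1$ and $\kappa=\beta p_\Gamma/2$. The remainder is negligible.

In case (iii), put $\alpha=\beta p_\Gamma$ and $\gamma=\beta a(q_\Gamma-p_\Gamma)$. Condition on our example being learner $i$, and let $j$ be another learner. Up to $O(|\mathbb Eu|)$ and negligible errors, the conditional means of $e_i$ and $e_j$ are, respectively,

$$
\vartheta(\alpha u-\gamma)\qquad\text{and}\qquad \vartheta\,\mathbb E[\alpha u-\gamma]-\frac{u\,\mathbb E\alpha}m .
$$

In any slot, the conditional mean of $\bar u$ is $u/b+O(|\mathbb Eu|)$. The example is a learner with probability $1/2$. Up to the same errors,

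$$
\mathbb E[u^+\mid\text{type},u]=u-\frac{\vartheta^2}2\Big((\alpha+\lambda)u-\gamma-\mathbb E[\alpha u-\gamma]\Big),\qquad
\lambda=\frac{2(1+\vartheta\,\mathbb E\alpha)}{\vartheta^2b}\le\frac3b .
$$

Take $u^\circ=\gamma/(\alpha+\lambda)$ and $\kappa=\vartheta^2(\alpha+\lambda)/2$. Then (9) holds with

$$
\mathrm{rem}=\mathbb E[\kappa(u-u^\circ)]+O(|\mathbb Eu|)+\text{negligible}.\tag{10}
$$

*e) Extrapolation.* In case (iii), the $\omega_j$ are the Lagrange coefficients for evaluation at zero from the increasing nodes $t_j$, and $\omega_j$ has sign $(-1)^j$. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. The polynomial $t\mapsto\mathsf T_r(\cosh\frac1{2r}-t)$ equals $(-1)^j$ at $t_j$. Evaluating it at zero gives

$$
\Lambda=\cosh\tfrac12<\tfrac65 .
$$

For $\mu>0$, the expression

$$
\frac1{1+\mu t}\Big(1-\prod_j\frac{\mu(t_j-t)}{1+\mu t_j}\Big)
$$

is a polynomial in $t$ of degree $r$, and it agrees with $1/(1+\mu t)$ at the nodes. Taking $\mu=\lambda W/(3\ell^2p_\Gamma)$ and evaluating at zero, we obtain

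$$
\mathbb E[u^\circ\mid\Gamma]=\Big(\frac{q_\Gamma}{p_\Gamma}-1\Big)\sum_j\frac{\omega_j}{1+\mu t_j}
=\Big(\frac{q_\Gamma}{p_\Gamma}-1\Big)\Big(1-\prod_j\frac{\mu t_j}{1+\mu t_j}\Big).
$$

Since $W\le b/\ell^2$, we have $\mu t_j\le4\ell^{-4}$, so the product is negligible. Also $|q_\Gamma/p_\Gamma-1|\le1/2$. In both cases, therefore,

$$
|u^\circ|\le\tfrac35,\qquad \mathbb E[1+u^\circ\mid\Gamma]=q_\Gamma/p_\Gamma+\text{negligible}.\tag{11}
$$

In particular, $\mathbb Eu^\circ$ is negligible.

*f) A comparison process.* During the last $W$ epochs, give every example a second weight $1+u_t$. Start from $u_0=u^\circ$ and use the same batches, but replace the projection by clipping each $u_t^+$ to $[-1,1]$. Let

$$
\zeta_t=u_t^+-\mathbb E[u_t^+\mid\text{type},u_t].
$$

Along the trajectory of one example, these are martingale differences. The part of $\zeta_t$ coming from the $e_i$ is controlled by (8) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. In case (iii), the part coming from $\bar u$ is sub-Gaussian with variance proxy $1/b\le1/(W\ell^2)$, by Hoeffding's lemma. Cauchy–Schwarz combines the two parts:

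$$
\mathbb E[e^{x\zeta_t}\mid\text{past}]\le\exp\big(Cx^2/(W\ell^2)\big)\qquad\text{for }|x|\le\ell^2 .
$$

Apply Chernoff's bound with $|x|$ a small constant multiple of $\ell^2$, and take a union bound over $s$. The event

$$
\mathcal E=\Big\{\max_{s<W}\Big|\sum_{t\le s}(1-\kappa)^{s-t}\zeta_t\Big|>\frac15\Big\}
$$

has probability at most $2We^{-c\ell^2}$.

Let $\varsigma$ be a negligible upper bound on this probability and on the negligible errors above. Put

$$
A_t=\mathbb E\big|\mathbb E[u_t-u^\circ\mid\text{type}]\big|,\qquad\text{so that } A_0=0 .
$$

We show by induction that the example is clipped only on $\mathcal E$. Suppose that this holds for the first $s$ steps.

- Each of these steps has expected absolute clipping correction $O(\varsigma)$, because $|u_t^+|\le3$.
- In case (iii), $\mathbb Eu_t^+=0$. Hence $|\mathbb Eu_t|=O(\varsigma)$ for $t\le s$.
- Any function $f$ of the type satisfies $\mathbb E|(1-\kappa)f|+|\mathbb E[\kappa f]|\le\mathbb E|f|$. By (9) and (10), $A_{t+1}\le A_t+O(\varsigma)$ for $t<s$.

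Thus all remainders up to time $s$ are $O(W\varsigma)$, with constants independent of $s$. Outside $\mathcal E$, unrolling (9) gives

$$
|u_s^+-u^\circ|\le\tfrac15+O(W^2\varsigma)<\tfrac25 .
$$

By (11), no clipping occurs. This completes the induction and shows that $A_t$ is negligible for all $t\le W$.

*g) The actual weights approach the comparison process.* We first show that a comparison step almost always coincides with a PGD step.

In case (iii), if no batch member is clipped, the new weights lie in $[0,2]^b$ and have mean one. They therefore belong to $Q$.

In case (ii), $R>b$ implies $b\epsilon^2\ge128\log R\ge64\ell$ and $\beta=o(b^{-1/2})$. The references' values $u_t$ are unchanged, i.i.d. in $[-1,1]$, and have negligible mean. Given the references and the validation batch, the learners' new values are also i.i.d. in $[-1,1]$. Under this conditioning, $\hat p_i$ and $\hat q_i$ have means at most $6/5$. The learners' new values therefore have mean within $4\beta$ of $\mathbb Eu_t$.

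Both means are at most $\epsilon/2$ in magnitude. By Hoeffding's inequality on each half of the batch, the mean constraint fails with probability at most $4e^{-b\epsilon^2/16}\le4e^{-4\ell}$.

In both cases, a comparison step thus differs from a PGD step with probability $O(e^{-4\ell})$.

Let $\xi$ be the vector of differences between the actual and comparison weights in a batch. Its coordinates are i.i.d. Since $0\preceq H\preceq I$,

$$
\|(I-H)\xi\|^2\le\|\xi\|^2-\xi^\top H\xi .
$$

Given the learners, $\mathbb E[\beta_i\hat p_i]\ge\ell^2/(2W)$. In case (iii), this gives

$$
\mathbb E[\xi^\top H\xi]\ge b(\mathbb E\xi_1)^2+\frac{\ell^2}{2W}(m-1)\operatorname{Var}\xi_1\ge\frac{b\ell^2}{8W}\,\mathbb E\xi_1^2 .
$$

The same final bound is immediate in case (ii). Projection is nonexpansive, so the root mean square difference $d_t$ satisfies

$$
d_{t+1}\le\Big(1-\frac{\ell^2}{8W}\Big)^{1/2}d_t+O(e^{-2\ell}).
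$$

Hence $d_W\le Be^{-\ell^2/16}+O(We^{-2\ell})=O(1/(bR))$.

By (11), the weights $1+u^\circ$ give every cell its test mass, up to a negligible error. A 1-Lipschitz function varies by at most $\sqrt d/N$ on a cell. The bias of the population recursion is therefore at most

$$
\frac{\sqrt d}N+d_W+A_W+\text{negligible}=O\Big(\big(\ell^{12}/(bR)\big)^{1/d}\Big).\tag{12}
$$

*h) Finite training sets.* Let $\mathcal A$ be the set of types, so that $|\mathcal A|=O(bS)$. By step b), we may replace $g$ by its conditional mean given the type.

Let $\nu_t$ be the population law of (type, weight) after epoch $t$. Start the finite system after epoch $t$ from $n$ independent draws of $\nu_t$, and let $V_t$ be the expected weighted average of $g$ after epoch $S$. Then $V_0$ belongs to the actual algorithm and $V_S$ to the population recursion.

One epoch applied to an i.i.d. sample from $\nu_t$ produces a state $X$ made of $n/b$ independent batches. Form $X'$ by keeping the types and redrawing the weights independently from $\nu_{t+1}(\cdot\mid\text{type})$. Then $X'$ is an i.i.d. sample from $\nu_{t+1}$.

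Divide $[0,B]$ into $K$ equal intervals. A (type, interval) pair of $\nu_{t+1}$-mass $\pi$ has expected count $n\pi$ in both states, with variance at most $bn\pi$. By Cauchy–Schwarz, the expected total discrepancy of the counts is at most $2\sqrt{bn|\mathcal A|K}$. We can therefore permute $X'$ within types so that its expected mean square distance from $X$ is at most

$$
B^2\big(K^{-2}+\sqrt{b|\mathcal A|K/n}\big).
$$

This permutation does not change the expected final average, because later partitions are uniform. Later epochs are nonexpansive, so

$$
|V_t-V_{t+1}|\le B\big(K^{-1}+(b|\mathcal A|K/n)^{1/4}\big).
$$

Take $K=bS^2$ and sum over $t$. For $n\ge(bS)^{11}$, this gives $|V_0-V_S|=O(1/(bS))$. Adding (12) proves the theorem. ∎

## Appendix D. Proof of Theorem IV.1

*a) A direction that the kernel barely sees.* Let $p$ be uniform and let $\phi$ be the feature map of $k$. Put $N=\lceil(64b)^{1/d}\rceil$. The functions $\sqrt2\cos(2\pi\langle j,z\rangle)$, for $j\in\{1,\dots,N\}^d$, are orthonormal, and $\int\|\phi\|^2=1$. By Bessel's inequality, some $f(z)=\cos(2\pi\langle j,z\rangle)$ satisfies $\|\int\phi f\|^2\le1/(64b)$.

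Let $q_\pm=1\pm f/5$. The difference $\Delta$ of their kernel mean embeddings satisfies $2b\|\Delta\|^2\le1/200$.

*b) Comparing two runs.* Run the scheme under $q_+$ and $q_-$, with the same training data and partitions and with independent validation batches. Let $\xi$ be the incoming difference in a batch. Put $U\xi=\sum_i\xi_i\phi(z_i)$, so that $\boldsymbol K=U^*U$ and $\|U\|^2\le b$. Before projection, the new difference is

$$
\xi-2\eta U^*(U\xi-b\Delta)+2\eta\zeta .
$$

The validation noise $\zeta$ has conditional mean zero and $\mathbb E\|\zeta\|^2\le2b^2$. Since $2\eta\|U\|^2\le1$, the conditional expected squared norm is at most

$$
\|\xi\|^2-2\eta\|U\xi\|^2+2\eta b^2\|\Delta\|^2+8\eta^2b^2 .
$$

Let $D_s$ be the mean square difference of all $n$ weights after epoch $s$. The full kernel matrix is positive semidefinite with unit diagonal. Averaging over a random batch of epoch $s$, given the past, therefore gives

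$$
\mathbb E\|U\xi\|^2\ge b\Big(1-\frac{b-1}{n-1}\Big)D_{s-1}\ge\frac b2D_{s-1}.
$$

Projection is nonexpansive, so

$$
\mathbb ED_s\le(1-\eta_s)\mathbb ED_{s-1}+\eta_s\big(2b\|\Delta\|^2+8b\eta_s\big)\le(1-\eta_s)\mathbb ED_{s-1}+\frac{\eta_s}{100}.
$$

Since $D_0=0$, we have $\mathbb ED_S\le1/100$ for every $S$.

*c) The bias.* The expected weighted averages of $f$ in the two runs differ by at most $1/10$. Their targets differ by $\int f(q_+-q_-)=1/5$. One run therefore has error at least $1/20$.

The function $f/(2\pi\sqrt d\,N)$ is 1-Lipschitz and bounded by one. Hence

$$
\mathrm{Bias}_S\ge\frac1{40\pi\sqrt d\,N}\ge c\,b^{-1/d}.\qquad∎
$$
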